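\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{RC}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Phase transition for the existence of the maximum likelihood estimate in sparse paired comparison models, and the limit of the estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies unpenalized maximum likelihood estimation in Thurstone-type paired comparison models when the number of objects grows and the mean number of comparisons per object stays bounded. We allow any number of options, any smooth symmetric strictly log-concave density and any distribution of the strengths. For three or more options we prove a phase transition at an explicit sampling intensity $c_*$, the reciprocal of a minimal spectral radius. Below $c_*$ the data can be fitted perfectly apart from a bounded expected number of comparisons, and the estimated borders of the options either do not exist or diverge. Above $c_*$ the estimate exists uniquely with high probability, both in the extended sense and on the largest evaluable set of objects. The estimated borders and the joint empirical distribution of the true and estimated strengths then converge to deterministic limits, which we identify. The limit theorem also covers the two-option Bradley--Terry and Thurstone models. The limit of the borders in the extended estimate tends to infinity as the intensity decreases to $c_*$.
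\end{abstract}

\section{Introduction}

Paired comparisons are used to rate players, products and institutions. In the stochastic models going back to \citet{Th} and \citet{BT}, the result of a comparison is a noisy difference of two strengths, rounded to one of a few options. Ties were added by \citet{RK}, and more options were treated by \citet{Ag}. The strengths and the borders between the options are usually estimated by maximum likelihood.

The maximum likelihood estimate (MLE) need not exist. For two options the criterion is the strong connectivity condition of \citet{Fo}. \citet{GOM} extended it to strictly log-concave densities and gave sufficient conditions for three options. Their proof separates two mechanisms: connectivity bounds the strengths, while a directed cycle bounds the border of the tie. They measured by simulation how often the maximum exists for randomly chosen pairs, and they proposed the study of more than three options. For a given data set, exact criteria are now available. \citet{G25} treat three options, and \citet{SHR} give a linear programming criterion for a large class of categorical models. These criteria do not say how many comparisons are needed, or what the estimate is worth when it exists.

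The limit theorems for the unpenalized MLE known to us let the number of comparisons per object tend to infinity, on random graphs at least as fast as $\log n$. We refer to \citet{SY}, \citet{BR} and \citet{GSZ}, to \citet{HLX} and \citet{YM} for general graphs, and to the survey of \citet{FHLX}. Ordinal results are covered by \citet{HXC} and \citet{HTX}, where the borders are part of a given link function. In many large data sets, however, a typical object is compared only a few times, and the ordinary MLE does not exist. One may then perturb the data \citep{Ya,Gl}. If the likelihood is to be left unchanged, one may allow infinite differences of strengths \citep{BW}, or keep only the largest strongly connected set of objects.

We determine the asymptotic behaviour of the last two procedures when the number of comparisons is proportional to the number of objects. We find the critical intensity for existence, and above it we find the limit of the estimate. For logistic regression with Gaussian covariates, the corresponding results are the phase transition of \citet{CS} and the limit theory of \citet{SC}. \citet{Zh} carried the former over to Bradley--Terry regression with Gaussian features on disjoint copies of a small graph. These works rest on the Gaussian design. Here each object has a free parameter, and the design is the incidence matrix of a sparse graph. The main difficulty is that the Hessian has no uniform lower bound and the estimates have no uniform upper bound.

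The proofs use several known ideas. The critical value is a threshold for directed cycles of positive weight. For independent exponential weights the analogous threshold was studied by \citet{MW}, and the form of our formula comes from multitype branching random walks \citep{Bi}. Long cycles are found by depth-first search and sprinkling, as in \citet{AKS}. The giant strong component of an inhomogeneous digraph with independent arcs was described by \citet{BGJ}. The passage to a tree follows the objective method \citep{AS}.

Section~\ref{model} describes the model and the estimators. Section~\ref{main} states the theorems, and Section~\ref{comp} compares the critical values in examples. After a short summary, all proofs are given in Appendix~\ref{app}.

\section{The investigated model}\label{model}

There are $n$ objects and $s\ge2$ options, numbered from $1$ (the worst result) to $s$ (the best). The options $2,\dots,s-1$ are called \emph{inner}. Let $F$ be a three times continuously differentiable c.d.f.\ whose density $f$ is positive, symmetric and strictly log-concave. The logistic and the Gauss distribution are examples. The borders of the options form a vector in
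\[
\D=\{\delta\in\R^{s-1}:\ \delta_1<\dots<\delta_{s-1},\ \ \delta_k=-\delta_{s-k}\}.
\]
Put $\delta_0=-\infty$, $\delta_s=\infty$ and $|\delta|=\max_{0<k<s}|\delta_k|$. The \emph{width} of an inner option is $\Delta_k(\delta)=\delta_k-\delta_{k-1}$. For $s=2$ we have $\D=\{0\}$. Define
\[
p_k(x,\delta)=F(\delta_k-x)-F(\delta_{k-1}-x),\qquad \varphi_k=-\log p_k .
\]
The true strengths are $m_1,\dots,m_n$, and the true borders are $d\in\D$. A comparison of $i$ and $j$ has result $k$, seen from $i$, with probability $p_k(m_i-m_j,d)$. Seen from $j$, this result is $s+1-k$. The \emph{loss} of the comparison at $(u,\delta)\in\R^n\times\D$ is $\varphi_k(u_i-u_j,\delta)$. The negative log-likelihood $\ell(u,\delta)$ is the sum of the losses.

We represent the data by a directed graph. A comparison with result $k\ge2$, seen from $i$, gives an \emph{arc} $i\to j$ of \emph{grade} $k$. Thus an extreme result gives one arc, and an inner result gives two opposite arcs. The \emph{$\delta$-weight} of an arc $a=(i\to j)$ of grade $k$ is $w_\delta(a)=\delta_{k-1}$. Its \emph{slack} at $(u,\delta)$ is $u_i-u_j-w_\delta(a)$. A result with one arc of slack $x$ has probability $F(x)$. A result with two arcs of slacks $x,y$ has probability $F(x)+F(y)-1$, and $x+y$ is the width of its option. The data are \emph{separated} if all slacks are positive at some $(u,\delta)$. In that case $\ell(tu,t\delta)\to0$ as $t\to\infty$.

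We use three facts about the losses.
\begin{itemize}
\item[(F1)] $\varphi_k$ is nonnegative, twice continuously differentiable and convex on $\R\times\D$, and strictly convex in $x$ \citep{Pr,OMK}.
\item[(F2)] For inner $k$ we have $\min_x\varphi_k(x,\delta)=\chi(\Delta_k(\delta))$, where $\chi(t)=-\log(2F(t/2)-1)$. The function $\chi$ decreases from $\infty$ to $0$. Since $F$ is concave on $(0,\infty)$, we have $\chi''(t)\ge f(t/2)^2$.
\item[(F3)] With $\alpha=2f(0)$, the loss of a comparison is at least $\alpha\sum(u_j-u_i+w_\delta(a))^+$, where the sum runs over its arcs $a=(i\to j)$.
\end{itemize}
For (F3), note that $-\log F(x)\ge\alpha(-x)^+$ by convexity, and that at most one slack of a comparison is negative.

For a strongly connected component $Q$, briefly a \emph{component}, let $\ell_Q$ be the total loss of the comparisons inside $Q$. For fixed $\delta$, it has a minimizer by (F3), unique up to an additive constant by (F1). Denote the minimum by $\ell_Q^*(\delta)$ and the collection of these minimizers by $\hat u(\delta)$. A comparison between different components has only one arc. Its loss tends to zero when the components are pulled apart in a topological order. Hence
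\begin{equation}\label{profile}
\ell^*(\delta):=\inf_u\ell(u,\delta)=\sum_Q\ell^*_Q(\delta).
\end{equation}
All functions in \eqref{profile} are convex on $\D$. Let $\CC$ be the largest component.

An \emph{extended MLE} is a minimizer $\hat\delta$ of $\ell^*$, together with $\hat u(\hat\delta)$. If it exists uniquely, then along every sequence maximizing the likelihood, the borders and the differences inside the components converge to it. For strongly connected data it is the ordinary MLE.

A \emph{restricted MLE} is an ordinary MLE computed from the comparisons inside $\CC$. It consists of a minimizer $\tilde\delta$ of $\ell^*_\CC$ and of $\hat u(\tilde\delta)$ on $\CC$. A unique MLE requires strong connectivity, so no larger set of objects can be evaluated in the ordinary sense. Uniqueness is always meant up to the additive constants.

Throughout, $F$, $s$ and $d$ are fixed, $n\to\infty$, and the data satisfy the following two conditions.

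\begin{condition}
The strengths are deterministic and may depend on $n$. Their empirical distribution $\mu_n$ converges weakly to a probability measure $\mu$ on $\R$.
\end{condition}

\begin{condition}
The pair $\{i,j\}$ is compared a Poisson number of times with mean $c\,q(m_i,m_j)/n$. Here $c>0$ is fixed, and $q:\R^2\to(0,1]$ is continuous and symmetric. These numbers are independent, and given them the results are independent.
\end{condition}

No moment of $\mu$ is assumed. For $q\equiv1$ the pairs are uniform, and $c$ is the limiting mean number of comparisons per object. This is a Poisson version of the design simulated by \citet{GOM}. Other choices of $q$ let objects of similar strength meet more often. We write ``whp'' for ``with probability tending to one''.

\section{Conditions for the existence, and the limit of the estimate}\label{main}

For $\delta$ in the closed cone $\overline\D$ define the kernel
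\begin{equation}\label{kernel}
K_\delta(x,y)=q(x,y)\sum_{k=2}^s p_k(x-y,d)\,e^{\delta_{k-1}}.
\end{equation}
Let $\rho(\delta)$ be the spectral radius of the integral operator on $L^2(\mu)$ with this kernel, and put
\begin{equation}\label{crit}
c_0=\frac1{\rho(0)},\qquad c_*=\frac1{\min_{\delta\in\overline\D}\rho(\delta)} .
\end{equation}
The minimum is attained, and $0<c_0\le c_*<\infty$. For $s=2$ the two values coincide.

\begin{theorem}\label{T1}
Let $s\ge3$.
\begin{itemize}
\item[(a)] If $c<c_*$, the data become separated after deleting a set of comparisons of bounded expected size. With probability bounded away from zero, no deletion is needed and the extended MLE does not exist. Moreover, $n^{-1}\inf\ell\to0$ in probability, and for every $L$, whp there is no extended MLE in which some width is at most $L$.
\item[(b)] If $c>c_*$, then whp the extended MLE exists and is unique. The quantity $n^{-1}\inf\ell$ converges in probability to a positive constant, and $\hat\delta$ converges in probability to a deterministic vector $\delta_\infty=\delta_\infty(c)\in\D$.
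\item[(c)] $|\delta_\infty(c)|\to\infty$ as $c\downarrow c_*$.
\end{itemize}
\end{theorem}

Formula \eqref{crit} has the following meaning. The slacks along a directed cycle add up to minus its $\delta$-weight. A cycle of positive $\delta$-weight therefore prevents the borders from escaping in the direction $\delta$. Long cycles of this kind appear when $c\rho(t\delta)>1$ for all $t\ge0$, and every direction has to be blocked.

The limits are described by a random tree $\T$. Its root $o$ has strength $m_o$ with distribution $\mu$. The children of a vertex of strength $x$ form a Poisson process. Those with strength $y$ and result $k$, seen from the parent, have intensity $c\,q(x,y)p_k(x-y,d)\mu(dy)$. Let $Y_v$ be the result on the edge from the parent of $v$ to $v$, and define arcs as before. Let $\mathcal E^+$ be the event that an infinite directed path starts at $o$, and $\mathcal E^-$ the event that one ends at $o$. Put $\mathcal E=\mathcal E^+\cap\mathcal E^-$ and $\theta=\PP(\mathcal E)$.

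For $\lambda>0$ let $R_\lambda(x)=\lambda x^2/2$ if $|x|\le1/\lambda$, and $R_\lambda(x)=\infty$ otherwise. Fix $\delta\in\D$. On the tree cut at depth $r$, let $g^{(r)}$ minimize the total loss plus $\sum_vR_\lambda(g_v)$. It is computed by the recursion
\begin{equation}\label{rec}
H_v(x)=R_\lambda(x)+\sum_{v'\text{ child of }v}\ \min_z\{\varphi_{Y_{v'}}(x-z,\delta)+H_{v'}(z)\},
\end{equation}
with $H_v=R_\lambda$ at depth $r$. The value $g_o^{(r)}$ minimizes $H_o$, and the other values follow by back substitution. We shall show that $g=\lim_r g^{(r)}$ exists almost surely at the root and its children. Put
\[
V_\lambda(\delta)=\E\Big[R_\lambda(g_o)+\frac12\sum_{v\text{ child of }o}\varphi_{Y_v}(g_o-g_v,\delta)\Big],
\]
and let $\nu_{\lambda,\delta}$ be the law of $(m_o,g_o)$ given $\mathcal E$. The penalty serves only to describe the limits. The estimators contain no penalty.

It remains to fix the additive constant. To \emph{centre} the law of a pair $(m,u)$ means to shift $u$ by the unique constant that makes $\E\tanh u=0$.

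\begin{theorem}\label{T2}
Let $s\ge2$ and $c>c_0$.
\begin{itemize}
\item[(a)] $|\CC|/n\to\theta>0$ in probability.
\item[(b)] For every $\delta\in\D$ the limit $V(\delta)=\lim_{\lambda\downarrow0}V_\lambda(\delta)$ exists, and $\ell^*(\delta)/n\to V(\delta)$ in probability. As $\lambda\downarrow0$, the centred laws $\nu_{\lambda,\delta}$ converge weakly to a probability measure $\nu_\delta$ on $\R^2$.
\item[(c)] If $c>c_*$, then $\delta_\infty$ is the unique minimizer of $V$ (for $s=2$ put $\hat\delta=\delta_\infty=0$). The centred empirical distribution of the pairs $(m_i,\hat u_i(\hat\delta))$, $i\in\CC$, converges weakly in probability to $\nu_{\delta_\infty}$.
\end{itemize}
\end{theorem}

For $s=2$, Theorem~\ref{T2} gives the limit of the ordinary Bradley--Terry or Thurstone MLE on the largest component, for every $c>c_0$. For $s\ge3$ the restricted MLE has the same critical value as the extended one, but another limiting objective.

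\begin{theorem}\label{T3}
Let $s\ge3$. If $c_0<c<c_*$, then for every $L$, whp there is no restricted MLE in which some width is at most $L$. If $c>c_*$, then whp the restricted MLE exists and is unique. In this case $\tilde\delta$ converges in probability to the unique minimizer $\tilde\delta_\infty$ of
\[
\tilde V(\delta)=V(\delta)-\frac12\sum_{k=2}^{s-1}\chi(\Delta_k(\delta))\,
\E\big[\mathbf 1_{\mathcal E^c}\,\#\{v\text{ child of }o:Y_v=k\}\big].
\]
The centred empirical distribution of $(m_i,\hat u_i(\tilde\delta))$, $i\in\CC$, converges weakly in probability to $\nu_{\tilde\delta_\infty}$.
\end{theorem}

\section{Comparisons of the critical values}\label{comp}

In this section $q\equiv1$ and $\mu$ is a point mass, so \eqref{crit} can be evaluated by hand. Write $\pi_k=p_k(0,d)$.

\begin{example}
Since $\pi_k=\pi_{s+1-k}$, we have
\[
\rho(\delta)=\frac12\sum_{k=1}^{s-1}\big(\pi_{k+1}e^{\delta_k}+\pi_ke^{-\delta_k}\big)\ge\sum_{k=1}^{s-1}\sqrt{\pi_k\pi_{k+1}} .
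\]
Equality holds at $\delta_k=\frac12\log(\pi_k/\pi_{k+1})$. This vector lies in $\overline\D$ exactly when the sequence $(\pi_k)$ is log-concave. In that case $c_*=1/\sum_k\sqrt{\pi_k\pi_{k+1}}$.
\end{example}

\begin{example}\label{ex2}
Let $s=3$, and let $t=\pi_2$ be the probability of a tie. Then $c_0=2/(1+t)$, and
\[
c_*=\frac2{1+t}\quad\text{if }t\le\tfrac13,\qquad c_*=\frac1{\sqrt{2t(1-t)}}\quad\text{if }t\ge\tfrac13 .
\]
If more than one third of the results are ties, there is an intermediate phase. A positive fraction of the objects is then strongly connected, but maximum likelihood gives no bounded estimate of the border. The critical value is smallest, namely $\sqrt2$, when half of the results are ties.
\end{example}

Condition SC\,2 of \citet{GOM} bounds the border by a cycle made of wins only. For $c<2/(1-t)$ the expected number of such cycles is bounded. By Harris' inequality, as in Lemma~\ref{sub}, the condition then fails with probability bounded away from zero. Table~\ref{tab} shows how much is gained from cycles that also contain ties.

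\begin{table}[ht]\centering
\caption{Critical numbers of comparisons per object in Example~\ref{ex2}}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Probability of a tie&$c_0$&$c_*$&Needed for SC\,2 to hold whp\\\hline
$0.1$&1.818&1.818&2.222\\\hline
$1/3$&1.500&1.500&3.000\\\hline
$0.5$&1.333&1.414&4.000\\\hline
$0.7$&1.176&1.543&6.667\\\hline
$0.9$&1.053&2.357&20.000\\\hline
\end{tabular}
\end{table}

By Theorem~\ref{T1}(c), the extended MLE of the borders is inconsistent just above $c_*$ in every model with $s\ge3$, and its asymptotic error is arbitrarily large. This is an incidental parameter effect \citep{NS}. In the Rao--Kupper model with equal strengths, it persists at every finite intensity.

\begin{proposition}\label{P1}
In Example~\ref{ex2} let $F$ be logistic. Then $|\delta_\infty(c)|>|d|$ for every $c>c_*$.
\end{proposition}

\section{Summary}

When the number of comparisons is proportional to the number of objects, two explicit values govern maximum likelihood estimation. Above $c_0$ a positive fraction of the objects forms one component. Above $c_*$ the estimate exists uniquely whp, for any number of options, and its limit is given by a convex problem on a random tree. Existence and uniqueness do not make the estimated borders consistent.

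We have not treated the case $c=c_*$, the rate of divergence in Theorem~\ref{T1}(c), the fluctuations around the limit, or the sign of the bias for general strengths.

\appendix
\section{Proofs of the theorems}\label{app}

The proof is divided into steps (ST1)--(ST10). Steps (ST2)--(ST4) concern the directed graph. Steps (ST5) and (ST6) solve a penalized problem and remove the penalty. The remaining steps treat the estimators. Paths and cycles have no repeated vertices. The multigraph of the comparisons is denoted by $G$. Whp it has at most $cn$ edges.

\subsection*{(ST1) Standard tools}

The graph $G$ converges locally in probability to $\T$; see \citet{BJR} and \citet[Chapter 3]{vdH}. The results are conditionally independent edge marks, and further independent marks may be added. We use this in the following form.

\begin{itemize}
\item[(L)] Fix $r$. Let $\Phi(G,i)$ depend only on the marked $r$-neighbourhood of $i$. Suppose that it is $\mu$-almost everywhere continuous in the strengths, and bounded by a polynomial of the number of edges in that neighbourhood. Then $n^{-1}\sum_i\Phi(G,i)\to\E\Phi(\T,o)$ in probability.
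\end{itemize}
Apply (L) to the squared size of the neighbourhood and use the Cauchy--Schwarz inequality. This gives the next statement, with $C_r$ bounded when $c$ is bounded.
\begin{itemize}
\item[(S)] Whp the $r$-neighbourhood of every set $A$ of objects has at most $C_r\sqrt{n|A|}$ vertices and edges.
\end{itemize}

Bounded kernels define Hilbert--Schmidt operators on $L^2(\mu)$. The spectral radius is norm continuous on the compact operators \citep{Ne}, so $\rho$ is continuous. Let $J$ be a compact interval with $\mu(J)>0$. The term $k=s$ of \eqref{kernel} gives $K_\delta\ge ae^{|\delta|}$ on $J^2$ for some $a>0$. Hence $\rho(\delta)\ge a\mu(J)e^{|\delta|}$, and the minimum in \eqref{crit} is attained and positive.

\subsection*{(ST2) The subcritical case}

\begin{lemma}\label{sub}
Let $s\ge3$, $\delta\in\overline\D$ and $\beta\ge-\frac12\min_k\Delta_k(\delta)$. Suppose that $ce^{-\beta}\rho(\delta)<1$. Then there are a random set $X$ of comparisons and a random vector $u$ with the following properties.
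\begin{itemize}
\item[(i)] $\E|X|=O(1)$ and $\liminf\PP(X=\emptyset)>0$.
\item[(ii)] At $(u,\delta)$, every arc not belonging to $X$ has slack at least $-\beta$.
\item[(iii)] Fix $t>0$, $\delta'\in\D$ and $L$. If every comparison outside $X$ has loss at most $L$ at $(tu,\delta')$, then $\ell^*(\delta')\le cLn+o_P(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Give each arc the weight $w=w_\delta-\beta$, and put $z=ce^{-\beta}$. For a probability measure $\nu$ define
\[
P_r(\nu)=\|K_\delta\|_\infty\int\prod_{l=1}^{r-1}K_\delta(x_l,x_{l+1})\,\nu(dx_1)\cdots\nu(dx_r).
\]
Bounding one factor by $\|K_\delta\|_\infty$ gives $P_{r+r'}\le P_rP_{r'}$. By the spectral radius formula, $\limsup P_r(\mu)^{1/r}\le\rho(\delta)$. So $z^{r_0}P_{r_0}(\mu)<1$ for some $r_0$. Since $P_{r_0}(\mu_n)\to P_{r_0}(\mu)$, there are $C$ and $\zeta<1$ with $z^rP_r(\mu_n)\le C\zeta^r$ for all $r$ and all large $n$.

The sum of $e^{\text{weight}}$ over the directed paths with $r$ arcs therefore has expectation at most $Cn\zeta^r$. The same sum over the directed cycles formed by $r$ different comparisons has expectation at most $C\zeta^r$. The only other cycles consist of the two arcs of one comparison, and they have weight $-\Delta_k-2\beta\le0$.

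Let $X$ be the set of comparisons on cycles of positive weight. Then $\E|X|\le\sum_r Cr\zeta^r$. The presence of a given positive cycle, with given vertices and grades, is an increasing event in independent Poisson variables. These events have probabilities $O(1/n)$ with a bounded sum. By Harris' inequality, $\PP(X=\emptyset)$ is at least the product of the complementary probabilities. This proves (i).

After the deletion of $X$ there is no positive cycle. Let $u_i\ge0$ be the largest weight of a remaining directed walk from $i$. It is attained by a path. For every remaining arc $a=(i\to j)$ we have $u_i\ge w(a)+u_j$, which is (ii). The bound on paths gives $\E\sum_ie^{u_i}=O(n)$.

For (iii), evaluate $\ell$ at $(t\min(u,M),\delta')$. Each truncated difference lies between $0$ and the original difference. By convexity, truncation increases a loss by at most $\max_k\varphi_k(0,\delta')$. It affects only the comparisons meeting $\{i:u_i>M\}$, and this set has expected size $O(e^{-M}n)$. For fixed $M$, the comparisons in $X$ contribute $O_P(1)$. Now use (S) and Markov's inequality, and let $M\to\infty$.
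\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
By continuity there is $\delta\in\D$ with $c\rho(\delta)<1$. Apply Lemma~\ref{sub} with a small negative $\beta$. The comparisons outside $X$ are separated. Their losses at $(tu,t\delta)$ tend to zero uniformly as $t\to\infty$, so $\inf\ell=o_P(n)$ by (iii).

Whp every inner option occurs at least $bn$ times, for some $b>0$. By (F2) we then have $\ell^*(\delta')\ge bn\,\chi(\Delta_k(\delta'))>0$ for all $\delta'\in\D$ and all inner $k$. Thus $\ell^*$ has no minimizer if $X=\emptyset$, and whp no minimizer has a width at most $L$.
\end{proof}

\subsection*{(ST3) A long cycle of positive weight}

\begin{lemma}\label{cycle}
Give the arcs of grade $k$ a weight $w_k$, where $\max_kw_k>0$. Suppose that for every $t\ge0$ the kernel $c\,q(x,y)\sum_{k\ge2}p_k(x-y,d)e^{tw_k}$ has spectral radius greater than $1$. Then there are $\gamma>0$ and a bounded interval $I$ with $\mu(I)>0$ such that the following hold.
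\begin{itemize}
\item[(i)] Whp some directed cycle has weight at least $\gamma n$ and contains at least $\gamma n$ objects with strength in $I$.
\item[(ii)] $\PP(\mathcal E^+\mid m_o=x)\ge\gamma$ for all $x\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Finitely many classes.} Divide a bounded interval into subintervals whose endpoints are not atoms of $\mu$. Those of positive measure are the classes $I_1,I_2,\dots$. For $\tau\in(0,1)$ put
\[
a_{ijk}=(1-\tau)^2c\,\mu(I_j)\inf_{x\in I_i,\,y\in I_j}q(x,y)p_k(x-y,d)>0 .
\]
Let $\varrho(t)$ be the Perron root of the matrix $A(t)=(\sum_{k\ge2}a_{ijk}e^{tw_k})_{i,j}$. It is the spectral radius of a step kernel, and it is at least a constant times $e^{t\max_k w_k}$.

Enlarge the interval, refine the division and let $\tau\downarrow0$. The step kernels increase to the kernel of the lemma and converge to it in Hilbert--Schmidt norm. So, for each $t$, $\varrho(t)$ increases to a limit greater than $1$. Already the first approximation has $\varrho(t)>1$ for all large $t$. By compactness, some approximation has $\varrho(t)>1$ for all $t\ge0$. We fix it and put $I=I_1$.

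\emph{Blocks.} Choose $\eps>0$ so small that $e^{-\eps t}\varrho(t)$ exceeds $1$ on $[0,\infty)$ and tends to infinity. Let $t_*$ minimize this function, and put $b=(\log\varrho)'(t_*)$. Then $b\ge\eps$ and $t_*b=t_*\eps$. Let $v$ be the right Perron vector of $A(t_*)$. Consider the Markov chain that moves from class $i$ to class $j$ with grade $k$ with probability
\[
a_{ijk}e^{t_*w_k}v_j/(\varrho(t_*)v_i).
\]
By the formula for the derivative of a simple eigenvalue, its stationary mean weight per step is $b$.

Fix a small $\eps'\in(0,\eps)$ and start the chain in class $1$. With probability bounded below for large $r$, after $r$ steps it is in class $1$ and its total weight is within $\eps'r$ of $br$. Let $\Lambda_r$ be the sum of the products of the $a_{ijk}$ over all $r$-step sequences from class $1$ to class $1$ of weight at least $1$. Undoing the change of measure gives
\[
\Lambda_r\ge\text{const}\cdot\big(\varrho(t_*)e^{-t_*(\eps+\eps')}\big)^r .
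\]
For small $\eps'$ this tends to infinity. Fix $r$ with $\Lambda_r>1$.

Consider the branching process in which an individual of class $i$ has independent Poisson$(a_{ijk})$ numbers of children of class $j$ and grade $k$. The \emph{successors} of an individual of class $1$ are its descendants of class $1$, $r$ generations later, that are reached with weight at least $1$. Successors form a Galton--Watson process with mean $\Lambda_r>1$. The branching process embeds in $\T$ by thinning, which proves (ii).

We modify the offspring law. Each nonzero offspring vector with at most $B$ children gets $1-1/B$ times its Poisson probability, and the remaining mass goes to the zero vector. For a large fixed $B$, the mean number of successors still exceeds $1$.

\emph{Embedding in the data.} Split $G$ into independent parts $G_1$ and $G_2$ of intensities $(1-\tau)c$ and $\tau c$. We grow a forest in $G_1$. To find the children of a vertex of class $i$, we expose its comparisons with the objects not yet in the forest. None of these pairs has been exposed before.

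While the forest has at most $\frac12\tau n\min_j\mu(I_j)$ vertices, at least $(1-\tau)\mu(I_j)n$ objects of class $j$ are unused. The numbers of arcs of grade $k$ to them are independent Poisson variables with means at least $a_{ijk}$. We thin them to these means. With probability $1-O(1/n)$, uniformly in the past, the endpoints are different. So for large $n$, each offspring vector with at most $B$ children is realized by different objects with at least $1-1/B$ times its Poisson probability. By discarding all children with a suitable probability, we obtain exactly the modified law.

Explore the successor process in depth-first order. Whenever a tree dies out, start from an unused object of class $1$. Each step uses a bounded number of objects, so we can make $N\ge\gamma_1n$ steps for some $\gamma_1>0$. The numbers $\xi_1,\dots,\xi_N$ of successors are i.i.d.\ with mean greater than $1$, and their law does not depend on $n$. Extend them to an infinite i.i.d.\ sequence.

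Call $l$ good if $\sum_{j=l}^{l'}(\xi_j-1)\ge0$ for all $l'\ge l$. This event has positive probability. By the ergodic theorem, whp at least $\gamma_2n$ indices $l\le N$ are good, for some $\gamma_2>0$. A good individual is an ancestor of all individuals explored after it. Hence $G_1$ contains a directed path through at least $\gamma_2n$ successive successors, with weight at least $1$ between consecutive ones.

The number of arcs of $G_2$ from the last third of these successors to the first third is Poisson, with mean of order $n$. Whp there is such an arc. It closes a cycle containing the middle third, which proves (i).
\end{proof}

\subsection*{(ST4) The largest component and its expansion}

Let $\mathrm{Out}(i)$ be the set of objects reachable from $i$, and $\mathrm{In}(i)$ the set of objects from which $i$ is reachable. Both contain $i$. Put
\[
U_r=\{i:\ |\mathrm{Out}(i)|\ge r,\ |\mathrm{In}(i)|\ge r\}.
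\]
This is a union of components, and it contains every component of size at least $r$. Membership in $U_r$ depends only on the $r$-neighbourhood. On $\T$, the events $\{o\in U_r\}$ decrease to $\mathcal E$.

\begin{lemma}\label{giant}
Let $c>c_0$. Then $\theta>0$, and for every $\eps\in(0,\theta/5)$ the following hold.
\begin{itemize}
\item[(i)] For every large fixed $r$, whp $\CC\subset U_r$ and $|U_r\setminus\CC|\le2\eps n$.
\item[(ii)] There is $\eta>0$ such that whp every $A\subset\CC$ with $|A|>\eps n$ and $|\CC\setminus A|>\eps n$ sends more than $\eta n$ arcs to $\CC\setminus A$.
\end{itemize}
\end{lemma}

\begin{proof}
Give every comparison an independent uniform tag in $(0,1)$. Let $G^\tau$ and $\T^\tau$ consist of the comparisons with tag at least $\tau$. They have intensity $(1-\tau)c$. Fix $\tau_0>0$ with $(1-\tau_0)c>c_0$, and apply Lemma~\ref{cycle} to $G^{\tau_0}$ with all $w_k=1$. We obtain a cycle $\Gamma$, determined by $G^{\tau_0}$. It contains a set $Z$ of at least $\gamma n$ objects with strength in $I$.

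Choose a compact interval $J\supset I$ with $c\mu(\R\setminus J)<1$ whose endpoints are not atoms. Let $a>0$ be a lower bound for $cK_0$ on $J^2$.

\emph{Survival under thinning.} From any vertex of $\T$, the expected number of descending $r$-step paths that stay outside $J$ is at most $(c\mu(\R\setminus J))^r$. So almost surely every infinite path visits $J$ infinitely often. By Lemma~\ref{cycle}(ii), after a first step into $I$, a vertex with strength in $J$ starts an infinite descending directed path in $\T^{\tau_0}$ with probability at least some $\theta_0>0$.

Let $\mathcal E'$ be the event that an infinite directed path starts at $o$ in $\T^\tau$ for some $\tau>0$. On $\mathcal E^+$, the conditional probability of $\mathcal E'$ given the first $r$ generations is at least $\theta_0$ for infinitely many $r$. By L\'evy's zero-one law, $\mathcal E'=\mathcal E^+$ almost surely.

Reversing all arcs gives a model of the same kind, with the strengths negated. It replaces $K_0$ by its adjoint, so the same conclusions hold for $\mathcal E^-$. With positive probability the root has two children in $J$, with results $s$ and $1$. Their subtrees are conditionally independent, so $\theta>0$.

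\emph{Short paths to and from $Z$.} We claim that for large $r$, whp all but $\eps n/2$ objects of $U_r$ have directed paths of length at most $r$ both to $Z$ and from $Z$.

Choose $\tau\le\tau_0$ such that $\mathcal E^+$ holds in $\T$ but not in $\T^\tau$ with probability less than $\eps/20$. Choose $N$ with $e^{-a\tau\gamma N}<\eps/20$. Call $i$ rich if, in $G^\tau$, it reaches a set $W_i$ of $N$ objects with strength in $J$ in fewer than $r$ steps. By the previous paragraphs and (L), for large $r$, whp at most $\eps n/8$ objects of $U_r$ are not rich.

Condition on $G^\tau$, and let $i$ be rich. If $W_i$ meets $Z$, the required path exists. Otherwise, the probability that no arc with tag below $\tau$ leads from $W_i$ to $Z$ is at most $e^{-a\tau\gamma N}$. These events are independent for disjoint sets $W_i$. By (L), only $O_P(n)$ pairs of the sets intersect. By Chebyshev's inequality, whp at most $\eps n/8$ rich objects fail. Paths from $Z$ are treated in the same way, and the claim follows. Fix such an $r$.

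\emph{Cuts.} By (S), there is $\eps'>0$ such that whp every set of at most $2\eps'n$ objects has at most $\eps n/2$ objects in its $r$-neighbourhood. Put $b=a\tau_0\eps'^2$.

Condition on $G^{\tau_0}$. Let $A\subset Z$ satisfy $|A|\ge\eps'n$ and $|Z\setminus A|\ge\eps'n$. The number of arcs from $A$ to $Z\setminus A$ with tag below $\tau_0$ is Poisson with mean at least $bn$. It exceeds $bn/2$ with probability at least $1-e^{-bn/8}$. At most $2\sum_{j\le2\eta n}\binom nj$ subsets of $Z$ consist of at most $\eta n$ intervals in the cyclic order of $\Gamma$. Choose $\eta<\min(b/2,\eps')$ so small that this number is at most $e^{bn/16}$ for large $n$. Then whp the bound $bn/2$ holds for all such $A$ simultaneously.

Now let $S$ be any set of objects left by at most $\eta n$ arcs. The cycle $\Gamma$ leaves $S$ at most $\eta n$ times, so $S\cap Z$ consists of at most $\eta n$ intervals. It follows that $|S\cap Z|<\eps'n$ or $|Z\setminus S|<\eps'n$.

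A path from an object of $S$ to $Z$ either ends in $S\cap Z$ or uses an arc leaving $S$. A path from $Z$ to an object outside $S$ either starts in $Z\setminus S$ or uses such an arc. The claim and the choice of $\eps'$ therefore give, in the two cases respectively,
\begin{equation}\label{dich}
|U_r\cap S|\le\eps n\qquad\text{or}\qquad|U_r\setminus S|\le\eps n .
\end{equation}

Build $S$ by adding the components one at a time in reverse topological order, so that no arc ever leaves $S$. At the first moment when $|U_r\cap S|>\eps n$, \eqref{dich} shows that the component just added contains all but $2\eps n$ objects of $U_r$. Since $|U_r|\ge(\theta-o_P(1))n$, this component is $\CC$. This proves (i), also for all larger $r$.

For (ii), let $S$ consist of $A$ and all objects outside $\CC$ that are reachable from $\CC$. The arcs leaving $S$ are exactly those from $A$ to $\CC\setminus A$. Now apply \eqref{dich}.
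\end{proof}

Theorem~\ref{T2}(a) follows from (i) and (L). Part (i) also shows that all other components have size $o_P(n)$.

Part (ii) will replace a lower bound on the Hessian. For $u\in\R^\CC$ let $u_-$ and $u_+$ be its $(\lfloor\eps n\rfloor+1)$-th smallest and largest values. All but $2\eps n$ values lie in $[u_-,u_+]$. For $x\in[u_-,u_+)$, part (ii) applies to $A=\{i:u_i\le x\}$. Integrate over $x$ in an interval of length $\min(u_+-u_-,H)$. Whp, for all $u$ and all $H\in(0,\infty]$, we obtain
\begin{equation}\label{coarea}
\sum_{i\to j\text{ in }\CC}\min\{(u_j-u_i)^+,H\}\ \ge\ \eta n\min\{u_+-u_-,H\}.
\end{equation}
For $H=\infty$ the left side is at most $\ell_\CC(u,\delta)/\alpha+2cn|\delta|$, by (F3). This gives the following tightness property.

\begin{itemize}
\item[(T)] For all $L$ and $\eps>0$ there is $M$ with the following property. Whp, whenever $\ell_\CC(u,\delta)\le Ln$ and $|\delta|\le L$, all but $\eps n$ of the values $u_i$, $i\in\CC$, lie in an interval of length $M$.
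\end{itemize}

\subsection*{(ST5) The penalized problem}

\begin{lemma}\label{pen}
Let $c>c_0$, $\delta\in\D$ and $\lambda>0$. Then $g^{(r)}$ converges almost surely at the root and its children. Let $z$ minimize $\ell(u,\delta)+\sum_iR_\lambda(u_i)$. The minimum divided by $n$ converges in probability to $V_\lambda(\delta)$. The empirical distribution of $(m_i,z_i)$, $i\in\CC$, converges weakly in probability to $\nu_{\lambda,\delta}$.
\end{lemma}

\begin{proof}
Let $A$ bound all $\partial_x^2\varphi_k(x,\delta)$ for $|x|\le2/\lambda$, and put $\kappa(D)=AD/(\lambda+AD)<1$. Consider a tree of depth $r\ge2$. Take two vectors with entries in $[-1/\lambda,1/\lambda]$, both optimal in each coordinate of depth less than $r$, and let $y$ be their difference. Adding the two variational inequalities at such a vertex $j$ gives
\[
y_j\Big(\lambda y_j+\sum_{l\sim j}a_l(y_j-y_l)\Big)\le0
\]
with some $a_l\in[0,A]$. Hence $|y_j|\le\kappa(\deg j)\max_{l\sim j}|y_l|$.

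Start at the root or at one of its children, where $y\ne0$, and move repeatedly to the neighbour with the largest $|y|$. Then $|y|$ strictly increases, so no vertex is repeated and depth $r$ is reached. Consequently, at the root and its children,
\begin{equation}\label{decay}
|y|\le\frac2\lambda\,\Theta_r,\qquad \Theta_r=\max_{v_0,\dots,v_r}\prod_{l=1}^{r-1}\kappa(\deg v_l).
\end{equation}
The maximum is over the paths from the root to depth $r$, and it is $0$ if there are none.

The tree $\T$ is contained in a Galton--Watson tree with offspring number $N\sim\text{Poisson}(c)$. Bounding the maximum by a sum, we get
\[
\E\Theta_r^p\le c\,\big(\E[N\kappa(N+1)^p]\big)^{r-1}.
\]
For large $p$ the last expectation is less than $1$, by dominated convergence. So $\Theta_r\to0$ almost surely, and \eqref{decay} shows that $g^{(r)}$ is Cauchy at the root and its children.

In $G$, all but $o_P(n)$ of the $r$-neighbourhoods are trees. On each of them, \eqref{decay} compares $z$ with the minimizer computed on that neighbourhood alone. Write the penalized minimum as a sum over the objects, giving each endpoint half of the loss of a comparison. Replacing $z$ by the local minimizer changes the term of $i$ by at most a constant times $(1+\deg i)\Theta_r$. Apply (L) and let $r\to\infty$. This gives the limit $V_\lambda(\delta)$.

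For the empirical distribution, apply the same argument to a bounded Lipschitz function of $(m_i,z_i)$. The indicator of $\CC$ may be replaced by that of $U_r$, by Lemma~\ref{giant}(i).
\end{proof}

\subsection*{(ST6) Removing the penalty}

\begin{lemma}\label{bounded}
Let $c>c_0$, $\delta\in\D$ and $\eps>0$. There is a constant $M$ such that whp some $u\in[-M,M]^n$ satisfies $\ell(u,\delta)\le\ell^*(\delta)+\eps n$.
\end{lemma}

\begin{proof}
Put $B=\max_k\varphi_k(0,\delta)$ and $\hat u=\hat u(\delta)$. Whp $\ell^*(\delta)\le Bcn$. By (F3), the sum of $(\hat u_j-\hat u_i)^+$ over all arcs inside components is then at most $Ln$, for a constant $L$.

Let $\eps'>0$, and choose $r$ such that whp $|U_r\setminus\CC|\le\eps'n$. On a component, the range of $\hat u$ is at most its share of the above sum, as one sees by following a path from the minimum to the maximum. A component outside $U_r$ has fewer than $r$ objects. So the components outside $U_r$ with range above $M_0$ cover at most $rLn/M_0$ objects.

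Use this and (T), with a large constant $M_0$. We can shift $\hat u$ on each component so that $|\hat u_i|\le M_0$ for all but $3\eps'n$ objects. Let $v$ be $\hat u$ truncated to $[-M_0,M_0]$. As in Lemma~\ref{sub}, truncation increases a loss inside a component by at most $B$. By (S), for small $\eps'$ the total loss of $v$ inside the components is at most $\ell^*(\delta)+\eps n/3$.

It remains to pull the components apart by a bounded amount. For an integer $r'$ put
\[
h_i=\min(r',|\mathrm{Out}(i)|)-\min(r',|\mathrm{In}(i)|),\qquad u=v+Th,\quad T>0.
\]
The function $h$ is constant on components, so the losses inside them are the same at $u$ and at $v$. Let $i\to j$ be an arc between different components. Then $\mathrm{Out}(j)\subsetneq\mathrm{Out}(i)$ and $\mathrm{In}(i)\subsetneq\mathrm{In}(j)$, so $h_i\ge h_j$. Equality forces $|\mathrm{Out}(j)|\ge r'$ and $|\mathrm{In}(i)|\ge r'$. In that case both endpoints lie in $U_{r'}$, and at least one lies in $U_{r'}\setminus\CC$.

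An arc with $h_i=h_j$ has loss at most $\varphi_s(-2M_0,\delta)$. The constant $M_0$ is already fixed. By Lemma~\ref{giant}(i) and (S), we can choose $r'$ so large that these arcs contribute at most $\eps n/3$. Every other arc between components has loss at most $\varphi_s(T-2M_0,\delta)$. For large $T$ they also contribute at most $\eps n/3$. Take $M=M_0+Tr'$.
\end{proof}

For $\lambda\le1/M$, Lemma~\ref{bounded} gives whp
\[
\ell^*(\delta)\le\min_u\Big\{\ell(u,\delta)+\sum_iR_\lambda(u_i)\Big\}\le\ell^*(\delta)+(\eps+\lambda M^2/2)\,n .
\]
The middle term is monotone in $\lambda$. By Lemma~\ref{pen}, $V_\lambda(\delta)$ therefore decreases to a limit $V(\delta)$ as $\lambda\downarrow0$, and
\begin{equation}\label{value}
\ell^*(\delta)/n\to V(\delta)\quad\text{in probability}.
\end{equation}

\subsection*{(ST7) Existence, uniqueness and convergence of the borders}

Let $s\ge3$ and $c>c_*$. Take $\delta\in\overline\D$ with $|\delta|=1$. Lemma~\ref{cycle} applies with $w_k=\delta_{k-1}$, because $w_s=1$ and $c\rho(t\delta)>1$ for all $t\ge0$. It gives a cycle of $\delta$-weight at least $\gamma_\delta n$. This cycle has at most $n$ arcs. So its $\delta'$-weight is at least $\gamma_\delta n/2$ whenever $|\delta'-\delta|<\gamma_\delta/2$. It has linear length, so whp it lies in $\CC$.

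Finitely many of these neighbourhoods cover the unit vectors of $\overline\D$. Sum (F3) along the corresponding cycles, where the differences of $u$ cancel. For some $\gamma>0$ we obtain that whp
\begin{equation}\label{coercive}
\ell^*(\delta)\ge\ell^*_\CC(\delta)\ge\alpha\gamma|\delta|\,n\qquad\text{for all }\delta\in\D .
\end{equation}

Next consider the comparisons with an inner result whose endpoints have no other comparison. By (F2), each of them contributes exactly $\chi(\Delta_k(\delta))$ to $\ell^*(\delta)$. The remaining contribution is convex and nonnegative. By (L) and \eqref{value},
\begin{equation}\label{strict}
V(\delta)=\sum_{k=2}^{s-1}b_k\chi(\Delta_k(\delta))+W(\delta),\qquad
b_k\ge\frac c2e^{-2c}\iint q(x,y)p_k(x-y,d)\,\mu(dx)\mu(dy)>0,
\end{equation}
where $W$ is convex and nonnegative. The widths determine $\delta$ linearly. Hence $V$ is strictly convex, and whp so is $\ell^*$.

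By \eqref{coercive} and \eqref{strict}, $V$ tends to infinity at infinity and at the boundary of $\D$. So it has a unique minimizer $\delta_\infty$, and $V(\delta_\infty)>0$. Random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on compact subsets \citep{Po}. Thus, on any small sphere around $\delta_\infty$, whp $\ell^*$ exceeds its value at the centre. Its unique minimizer lies inside that sphere, and $\min\ell^*/n\to V(\delta_\infty)$. This proves Theorem~\ref{T1}(b) and the first statement of Theorem~\ref{T2}(c).

We turn to the restricted MLE, and at first assume only $c>c_0$. Suppose that the comparisons inside a component $Q\ne\CC$ do not form a tree. Then either $Q\subset U_r\setminus\CC$, or the $r$-neighbourhoods of its objects are not trees. So such components cover $o_P(n)$ objects, and by (S) they contribute $o_P(n)$ to \eqref{profile}. In a tree component all results are inner, and each loss can be minimized separately. Every comparison with an inner result lies inside some component. Now (F2), (L) and Lemma~\ref{giant}(i) give $\ell^*_\CC(\delta)/n\to\tilde V(\delta)$ in probability.

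For each inner $k$, with positive probability $\mathcal E$ holds and the root has a single child, with result $k$. So $\CC$ contains linearly many objects of degree one with result $k$. Each contributes exactly $\chi(\Delta_k(\delta))$ to $\ell^*_\CC(\delta)$. Hence $\ell^*_\CC/n$ and $\tilde V$ have decompositions like \eqref{strict}, with positive limiting coefficients.

For $c>c_*$, the bound \eqref{coercive} and the preceding argument give the existence, uniqueness and convergence of $\tilde\delta$. For $c_0<c<c_*$ we have $\inf\ell^*_\CC\le\inf\ell^*=o_P(n)$, so whp no minimizer has a width at most $L$. This proves Theorem~\ref{T3}, except for its last sentence.

\subsection*{(ST8) Convergence of the strengths}

The next lemma completes the proofs of Theorems~\ref{T2} and~\ref{T3}.

\begin{lemma}
Let $c>c_0$ and $\delta\in\D$. As $\lambda\downarrow0$, the centred laws $\nu_{\lambda,\delta}$ converge to a probability measure $\nu_\delta$. If $\delta^{(n)}\to\delta$ in probability, then the centred empirical distribution $\nu_n$ of $(m_i,\hat u_i(\delta^{(n)}))$, $i\in\CC$, converges to $\nu_\delta$ in probability.
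\end{lemma}

\begin{proof}
Write $\hat u=\hat u(\delta^{(n)})$, and let $z$ be as in Lemma~\ref{pen}. Put $e_\lambda=V_\lambda(\delta)-V(\delta)+\lambda$, which tends to zero. Whp $\ell(z,\delta)\le\ell^*(\delta)+e_\lambda n$. The comparisons not inside $\CC$ contribute at least $\ell^*(\delta)-\ell^*_\CC(\delta)$. Hence $\ell_\CC(z,\delta)\le\ell^*_\CC(\delta)+e_\lambda n$.

Whp the convex function $\ell^*_\CC/n$ is bounded by a constant near $\delta$, so it is Lipschitz near $\delta$ with a fixed constant. Therefore, whp,
\begin{equation}\label{gap}
\tfrac12\ell_\CC(\hat u,\delta^{(n)})+\tfrac12\ell_\CC(z,\delta)-\ell_\CC\Big(\frac{\hat u+z}2,\frac{\delta^{(n)}+\delta}2\Big)\le e_\lambda n .
\end{equation}
The left side is a sum of nonnegative convexity gaps, one for each comparison in $\CC$.

Let $\eps>0$. The losses of $\hat u$ and $z$ in $\CC$ are at most $\ell(0,\delta^{(n)})$ and $\ell(0,\delta)$, respectively. By (T) and (S), there is $M$, independent of $\lambda$, such that whp all but $\eps n$ comparisons in $\CC$ satisfy $|\hat u_i-\hat u_j|\le M$ and $|z_i-z_j|\le M$.

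Put $y=\hat u-z$. Suppose that such a comparison has $|y_i-y_j|\ge\eps$. By strict convexity in $x$ and uniform continuity, its gap is at least a constant $\zeta=\zeta(M,\eps)>0$ once $\delta^{(n)}$ is close to $\delta$. By \eqref{gap}, whp
\[
\sum_{i\to j\text{ in }\CC}\min\{|y_i-y_j|,1\}\le2(\eps+c\eps+e_\lambda/\zeta)\,n .
\]
The factor of $n$ can be made arbitrarily small by choosing first $\eps$ and then $\lambda$. Apply \eqref{coarea} to $y$ with $H=1$. For every $\eps'>0$ and all small $\lambda$, whp $y$ is within $\eps'$ of a constant on all but $2\eps'n$ objects of $\CC$.

For two laws on $\R^2$, let $\mathrm{dist}$ be the infimum of their Prokhorov distance over all shifts of the second coordinate. This is a pseudometric, because the shifts are isometries. Together with Lemma~\ref{pen}, we have shown that whp $\mathrm{dist}(\nu_n,\nu_{\lambda,\delta})\le e'_\lambda$, where the constants $e'_\lambda$ tend to zero. In particular,
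\[
\mathrm{dist}(\nu_{\lambda,\delta},\nu_{\lambda',\delta})\le e'_\lambda+e'_{\lambda'} .
\]

Choose $\lambda_j\downarrow0$ with $\sum_je'_{\lambda_j}<\infty$. After successive shifts, the laws $\nu_{\lambda_j,\delta}$ form a Cauchy sequence in the complete Prokhorov metric. Let $\nu$ be its limit. Then $\mathrm{dist}(\nu_{\lambda,\delta},\nu)\to0$, and $\mathrm{dist}(\nu_n,\nu)\to0$ in probability. Centring is invariant under shifts. It is weakly continuous, because $\tanh$ is bounded, continuous and strictly increasing. So both assertions hold with $\nu_\delta$ equal to the centred $\nu$.
\end{proof}

\subsection*{(ST9) Proof of Theorem~\ref{T1}(c)}

Suppose that $|\delta_\infty(c)|\le L$ along a sequence $c\downarrow c_*$. By \eqref{strict} and (F2), $V$ is strongly convex on $\{\delta\in\D:|\delta|\le L+1\}$, uniformly along the sequence. Since $V$ is convex and nonnegative, there is $\eta>0$, independent of $c$, such that
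\[
V(\delta')\ge\eta\,|\delta'-\delta_\infty(c)|\qquad\text{whenever }|\delta'-\delta_\infty(c)|\ge1 .
\]
To reach a contradiction, it suffices to find arbitrarily large $\delta'$ at which $V$ is bounded by a fixed constant, as $c\downarrow c_*$. Let $\omega$ be the smallest width of $d$.

\emph{Case 1: $\rho$ has a minimizer $\delta^\circ\ne0$.} Apply Lemma~\ref{sub} to $\delta^\circ$ with $\beta=2\log(c/c_*)$, and put $\delta'=d+\delta^\circ/\beta$. At $(u/\beta,\delta')$, all slacks outside $X$ are at least $-1-|d|$, and all widths are at least $\omega$. The probability of each such result is thus at least the $F$-measure of an interval of length $\omega$ inside a fixed bounded set. So the losses are bounded independently of $c$. By Lemma~\ref{sub}(iii), $V(\delta')$ stays bounded, while $|\delta'|\to\infty$.

\emph{Case 2: the minimizer is $0$}, so that $c_*=c_0$. We first show that $\PP(\mathcal E^+)=0$ at $c=c_0$. The function $\sigma(x)=\PP(\mathcal E^+\mid m_o=x)$ satisfies $\sigma=1-\exp(-c_0K_0\sigma)$. Suppose that it is not zero $\mu$-almost everywhere. Then it is positive everywhere, and $c_0K_0\sigma>\sigma$ everywhere. By the Krein--Rutman theorem, the adjoint of $c_0K_0$ has a nonnegative eigenfunction $h\ne0$ with eigenvalue $1$. Then $\langle h,\sigma\rangle=\langle h,c_0K_0\sigma\rangle>\langle h,\sigma\rangle$, which is impossible.

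The probability $\PP(o\in U_r)$ is continuous in $c$. So it is arbitrarily small if $r$ is large and then $c$ is close to $c_0$. Fix $t\ge1$ and put $\delta'=td$. In \eqref{profile}, the tree components contribute at most $cn\chi(\omega)$. The other components lie in $U_r$, apart from $o_P(n)$ objects. On them we take $u=0$ and use (S). This gives $V(td)\le c\chi(\omega)+1$ for $c$ close enough to $c_0$. Since $t$ is arbitrary, we have the contradiction. \qed

\subsection*{(ST10) Proof of Proposition~\ref{P1}}

Write $\delta=(-y,y)$ and $d=(-y_0,y_0)$, and regard $\ell$ and $V$ as functions of $y$. For logistic $F$ we have $p_2(x,\delta)=(e^{2y}-1)F(x-y)F(-x-y)$. Let $T$ be the number of ties and $N$ the number of arcs. Then
\[
\ell(u,y)=-T\log(e^{2y}-1)+\sum_{a=(i\to j)}\psi_a,\qquad\psi_a=\log(1+e^{y-u_i+u_j}).
\]
In probability, $T/n\to T'=\frac c2(e^{2y_0}-1)F(-y_0)^2$ and $N/n\to cF(y_0)$. By \eqref{value}, $\inf_uN^{-1}\sum_a\psi_a$ has a limit $\bar\psi(y)$ in probability.

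Take $u=0$, except that the endpoints of each isolated win are moved far apart. There are linearly many isolated wins. Hence $\bar\psi(y_0)=\log(1+e^{y_1})$ with some $y_1\in[-\infty,y_0)$.

Replacing $y$ by $y+t$, with $t>0$, changes $\psi_a$ into $\log(1+e^t(e^{\psi_a}-1))$. This is an increasing concave function of $\psi_a$. Jensen's inequality gives $\bar\psi(y_0+t)\le\log(1+e^{y_1+t})$. Therefore
\[
V(y_0+t)\le-T'\log(e^{2(y_0+t)}-1)+cF(y_0)\log(1+e^{y_1+t}),
\]
with equality at $t=0$. The derivative of the right side at $t=0$ is $cF(y_0)\,(F(y_1)-F(y_0))$, which is negative. Thus $V(y_0+t)<V(y_0)$ for small $t>0$. Since $V$ is convex, its minimizer is greater than $y_0$. \qed

\end{document}
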